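\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title[Non-oscillation under unbounded damping]{Non-oscillation of the trajectories of a second order dynamical system with unbounded damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\'aszl\'o proved that the bounded trajectories of $\frac{\lambda}{t^2}\ddot x+\frac{\gamma}{t}\dot x+\nabla g(x)=0$ converge under a Kurdyka-\L ojasiewicz assumption. We determine how they converge when $g$ is real analytic or, more generally, $C^2$ and definable in a polynomially bounded o-minimal structure. Up to an error $O(e^{-\alpha t^2})$ for every $\alpha<\gamma/(4\lambda)$, the curve $(t,x,\dot x)$ is non-oscillating: it ends up inside or outside any given definable set. If $4\lambda\nabla^2g\prec\gamma^2I$ at the limit, there is no error. Both constants are sharp. In particular, every trajectory that converges more slowly than this error has a limit tangent and finite total curvature. We also obtain exact convergence rates.
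\end{abstract}
\maketitle

\section{Introduction}

We study the system
\begin{equation}\label{DS}\tag{DS}
\frac{\lambda}{t^2}\ddot x(t)+\frac{\gamma}{t}\dot x(t)+\nabla g(x(t))=0,\qquad x(t_0)=x_0,\quad \dot x(t_0)=v_0,
\end{equation}
which L\'aszl\'o \cite{L} associated with the nonconvex problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}
Here $t_0,\lambda,\gamma>0$. His main result \cite[Theorem 4.4]{L} assumes that $g$ is bounded below, $\nabla g$ is Lipschitz, $x$ is bounded, and $g(u)+\frac12\|u-v\|^2$ is a Kurdyka-\L ojasiewicz (KL) function. Its conclusion is
\begin{equation}\label{old}
\dot x\in L^1,\qquad t^{-1}\ddot x\in L^1,\qquad x(t)\to\bar x\in\crit(g).
\end{equation}
Karapetyants and L\'aszl\'o \cite{KaL} have since proved convergence for more general coefficients.

In the time $s=t^2/(2\sqrt\lambda)$, with primes denoting $d/ds$, the system reads
\begin{equation}\label{HB}\tag{HB}
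x''+\Gamma(s)x'+\nabla g(x)=0,\qquad \Gamma(s)=2\nu+\frac1{2s},\qquad \nu=\frac{\gamma}{2\sqrt\lambda}.
\end{equation}
Convergence for constant $\Gamma$ is proved in \cite{HJ,BBJ}, and for damping of the present form in \cite{BCL}. These results leave open how the limit is approached, since a curve of finite length can still spiral.

For the gradient flow $x'=-\nabla g(x)$ this question is now settled. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's conjecture that the secants converge when $g$ is analytic. Do, Jentzen and Kuckuck \cite{DJK} extended this to all o-minimal structures. The much stronger non-oscillation conjecture was recently established in \cite{N1} for analytic potentials and in \cite{N2} for definable ones.

For second order systems, the closest result we know is due to Choi and Hung \cite[Theorems 2.6 and 2.8]{CH}. For analytic $g$ and constant damping they obtain the limit of the secants and the exact rate, except for underdamped solutions, which do oscillate. Underdamped modes also affect slowly converging trajectories: for $g=x_1^4+\frac h2x_2^2$ with $h>\nu^2$, the coordinate $x_2$ keeps changing sign. The linearization then has nonreal eigenvalues, and the first order theorems do not apply.

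We prove that no oscillation is larger, on the exponential scale, than that of an underdamped linear mode. Let $g$ be $C^2$ and definable in a polynomially bounded o-minimal structure. Theorem \ref{main} and Corollary \ref{tangent} add the following to \eqref{old}.
\begin{itemize}
\item For all $\lambda,\gamma>0$, the pair $(x,\dot x)$ differs from a non-oscillating curve by $O(e^{-\alpha t^2})$ for every $\alpha<\gamma/(4\lambda)$.
\item If $4\lambda\nabla^2g(\bar x)\prec\gamma^2I$, then $(x,\dot x)$ is itself non-oscillating.
\item If $x$ converges more slowly than the error above, then its unit tangent converges and has finite variation.
\end{itemize}
To our knowledge, the first and third statements are new even for analytic $g$ and constant damping. We prove these refinements only for the class just described. Statement \eqref{old} itself is obtained for all KL functions with locally Lipschitz gradient.

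Following an idea of Brayton and Moser \cite{BM}, we write \eqref{HB} as a gradient flow for an indefinite scalar product, and we obtain Lyapunov functions by adding a quadratic form in the vector field to the potential. We then approximate the trajectory by definable manifolds of increasing dimension. Their tangent spaces may be degenerate, so orthogonal projection onto them is replaced by a feedback equation, in the spirit of a Luenberger observer \cite{Lu}. Our length estimates build on the talweg construction of \cite{K,DK}. The results of \cite{N1,N2} are not used, and we claim no priority for the first order case of our argument.

Section 2 collects the tools. Section 3 treats existence and the gradient structure. The main theorem is proved in Section 4, and Section 5 derives exact rates from it.

\section{Preliminaries}

\begin{definition}
A $C^1$ function $g$ is a \emph{KL function} if for each $\bar x$ there is a concave continuous $\varphi:[0,\e)\to[0,\infty)$, of class $C^1$ on $(0,\e)$ with $\varphi(0)=0$ and $\varphi'>0$, such that $\varphi'(g(x)-g(\bar x))\|\nabla g(x)\|\ge1$ for all $x$ near $\bar x$ with $g(x)>g(\bar x)$.
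\end{definition}

If $g(u)+\frac12\|u-v\|^2$ is KL, then so is $g$, as one sees by taking $u=v$.

We fix a polynomially bounded o-minimal structure on the real field, and \emph{definable} refers to it. Semialgebraic sets form such a structure. So do globally subanalytic sets, and in that structure every analytic function is locally definable. We use monotonicity, $C^k$ cell decomposition, uniform finiteness, definable choice and dimension theory freely; see \cite{DM}. Locally definable $C^1$ functions are KL \cite{K}, and by polynomial boundedness $\varphi$ can be taken to be a multiple of a power.

We call a definable set \emph{thin} if it is nowhere dense. Boundaries of definable sets are thin, and a definable map is $C^k$ off a closed thin set. Subscripts on sets denote fibers, and $\alpha\asymp\beta$ means $\alpha=O(\beta)$ and $\beta=O(\alpha)$. The positive constants $c,C$ may change from line to line.

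The preparation theorem \cite[Theorem 2.1]{DSp} states that for a definable function $h(v,y)$, $v\in\R$, there is a finite definable cover on each member of which
\begin{equation}\label{prep}
h(v,y)=h_0(y)\,|v-\vartheta(y)|^{\alpha}\,h_1(v,y),\qquad \tfrac12<h_1<2,
\end{equation}
with $h_0,\vartheta$ definable and $\alpha\in\R$.

The next two lemmas are estimates of the kind used for Lipschitz stratifications; compare \cite{HY}.

\begin{lemma}\label{logder}
For a definable $h(v,y)$ there is a definable set $\Sigma$ with finite fibers $\Sigma_y\subset\R$ such that $|\partial_vh|\le C|h|/\dist(v,\Sigma_y)$ off $\Sigma$.
\end{lemma}
\begin{proof}
Put into $\Sigma_y$ the points $\vartheta(y)$ and the endpoints of the fibers of the cover in \eqref{prep}. Add finitely many points so that $\partial_vh$ is monotone and of constant sign on the complementary intervals. Let $\delta=\dist(v,\Sigma_y)$. By \eqref{prep}, $|h|\le C|h(v,y)|$ on $[v-\delta/2,v+\delta/2]$. On one half of this interval $|\partial_vh|\ge|\partial_vh(v,y)|$. Integrating over that half proves the claim.
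\end{proof}

\begin{lemma}\label{param}
Let $S$ be a definable set of pairs $(w,y)$, $y\in\R^m$, on which $w$ is bounded. Let $G$ be definable and $C^1$ near $S$.
\begin{itemize}
\item[(i)] If $G=0$ on $S$, there is a bounded definable map $b(y)$ such that, for $y$ outside a thin set,
\[|d_yG(w,y)\xi|\le\|\nabla_wG(w,y)\|\,\|db(y)\xi\|\qquad(w\in S_y,\ \xi\in\R^m).\]
\item[(ii)] If $G$ is bounded on $S$, the same holds with $1+\|\nabla_wG\|$ in place of $\|\nabla_wG\|$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Along a definable section $w(y)\in S_y$, differentiating $G=0$ gives, off a thin set,
\begin{equation}\label{section}
|d_yG\,\xi|\le\|\nabla_wG\|\,\|dw(y)\xi\|.
\end{equation}
We first show that, for $y$ outside a thin set, $\|d_yG\|\le C(y)\|\nabla_wG\|$ on $S_y$. Otherwise there are a box, an index $j$ and a definable family of sections $w_M$, $M>0$, over the box, along which $|\partial_{y_j}G|>M\|\nabla_wG\|$. By \eqref{section}, $\|\partial_{y_j}w_M\|>M$ almost everywhere. This is impossible for large $M$: on each coordinate segment, the components of $w_M$ are uniformly bounded and have a uniformly bounded number of intervals of monotonicity.

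Thus the covectors $d_yG/\|\nabla_wG\|$, $w\in S_y$, form a bounded set (we put $0/0=0$). Choose among them, definably in $y$, a basis of their span whose volume is at least half the supremum. By Cramer's rule, all of them have coordinates of modulus at most $2$ in this basis. By \eqref{section}, we may take for $b$ the tuple of the corresponding sections, padded with zeros and multiplied by $2\sqrt m$.

(ii) Apply (i) to $G(w,y)-v$ on the graph of $G|_S$, with fiber variable $(w,v)$.
\end{proof}

\begin{lemma}\label{talweg}
Let $D$ be compact and $\Omega$ open, both definable, and let $f(w,y)$ be definable and $C^1$ near $D\times\Omega$. There is a bounded definable function $\Psi(v,y)$, continuous in $v$, such that for each $y$ and all but finitely many $v$,
\[\Psi_v>0,\qquad \Psi_v(v,y)\,\|\nabla_wf(w,y)\|\ge1\quad\text{whenever }w\in D,\ f(w,y)=v.\]
\end{lemma}
\begin{proof}
Choose definably a minimizer $w^*(v,y)$ of $\|\nabla_wf\|$ on $\{w\in D:f=v\}$, with $w^*=0$ if this set is empty. Put
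\[\Psi(v,y)=\frac{v}{1+|v|}+\sum_j\int_{-\infty}^v|\partial_vw^*_j|.\]
Each $w_j^*(\cdot,y)$ is continuous and monotone on a bounded number of intervals that cover all but finitely many points. Hence $\Psi$ is definable and bounded. Differentiating $f(w^*,y)=v$ gives $1\le\|\nabla_wf(w^*,y)\|\,\|\partial_vw^*\|$, which implies the claim.
\end{proof}

\begin{definition}
A continuous curve $\eta:[s_1,\infty)\to\R^k$ is \emph{non-oscillating} if, for every definable $S\subset\R^{1+k}$, the point $y(s)=(s,\eta(s))$ is either in $S$ for all large $s$ or outside $S$ for all large $s$. A \emph{scale} of such a curve is the germ at infinity of $\rho(y(s))$, where $\rho$ is a positive definable function.
\end{definition}

Along a non-oscillating curve, every definable function has an eventually constant sign and a limit in $[-\infty,\infty]$.

\begin{lemma}\label{scales}
Let $\eta$ be non-oscillating.
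\begin{itemize}
\item[(i)] If $\varrho(N,y)>0$ is definable, the scales $\varrho(N,\cdot)$, $N\in\R$, lie in finitely many $\asymp$ classes.
\item[(ii)] Let $\cL$ be a nonempty set of scales that contains every scale which is $O$ of one of its members. There are scales $\rho_0,\rho_1$ with the following property: for each $\rho\in\cL$, infinitely many rational $N$ satisfy $\rho_0\rho_1^N\in\cL$ and $\rho=O(\rho_0\rho_1^N)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply Lemma \ref{logder} in the variable $N$. The points of $\Sigma_{y(s)}$ converge in $[-\infty,\infty]$. On each compact interval that avoids their limits, $\partial_N\log\varrho(N,y(s))$ stays bounded as $s\to\infty$. So the class of $\varrho(N,\cdot)$ is constant between consecutive limits.

(ii) The $\asymp$ classes of scales form a multiplicative group, ordered by growth. If $|\eta_k-\vartheta|$ and $|\eta_k-\tilde\vartheta|$ are in different classes, the larger is $\asymp|\vartheta-\tilde\vartheta|$. So by \eqref{prep} and induction on the number of coordinates, every class contains a product of real powers of $k+1$ fixed scales. The group therefore has finitely many convex subgroups.

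Let $\mathcal G$ be the smallest one for which some $\rho_0\mathcal G\cap\cL$ is cofinal in $\cL$. If $\mathcal G$ is trivial, take $\rho_1=1$. Otherwise let $\mathcal G'$ be its largest proper convex subgroup, and take $\rho_1\in\mathcal G\setminus\mathcal G'$. By minimality, the image of $\mathcal G\cap\rho_0^{-1}\cL$ in the archimedean group $\mathcal G/\mathcal G'$ has no largest element. The rational powers of $\rho_1$ are dense in that group, and (ii) follows.
\end{proof}

We also need the following classical theorem of Perron type \cite[Chapter X, \S11]{H}.

\begin{lemma}\label{perron}
Let $\xi$ be a nonvanishing $C^1$ curve with $\xi'=M\xi+o(\|\xi\|)$ as $s\to\infty$, where $M$ is a constant matrix. Then $s^{-1}\log\|\xi\|$ converges to the real part $\mu$ of an eigenvalue of $M$. Moreover, the distance from $\xi$ to the sum of the generalized eigenspaces with real part $\mu$ is $o(\|\xi\|)$.
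\end{lemma}

\section{Existence, uniqueness and gradient structure}

If $\nabla g$ is locally Lipschitz, the Picard--Lindel\"of theorem gives a unique maximal solution of \eqref{DS}. The energy $g(x)+\frac12\|x'\|^2$ is nonincreasing. Hence a bounded solution has bounded $x'$ and is global.

Suppose now that $g$ is $C^2$ and definable near a critical point, which we move to $0$. Put
\[\mu_*=-\infty\ \text{ if }\ \nabla^2g(0)\prec\nu^2I,\qquad \mu_*=-\nu\ \text{ otherwise.}\]
Equip $\R^{2n}$ with the nondegenerate symmetric form
\[[(x,p),(\tilde x,\tilde p)]=\langle x,\tilde p\rangle+\langle p,\tilde x\rangle,\]
and write $\grad$ for the gradient with respect to it.

\begin{lemma}\label{structure}
In the variable $z=(x,p)$, $p=x'+\frac\Gamma2x$, equation \eqref{HB} becomes $z'=X(s,z):=\grad_zW(s,z)$, where
\[W=\tfrac12\|p\|^2-\tfrac\Gamma2\langle x,p\rangle+\big(\tfrac{\Gamma^2}8+\tfrac{\Gamma'}4\big)\|x\|^2-g(x).\]
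As $(s,z)\to(\infty,0)$, $D_zX$ tends to an operator $A$ that is self-adjoint for $[\cdot,\cdot]$. Every eigenvalue of $A$ with real part greater than $\mu_*$ is real and semisimple, and $[\cdot,\cdot]$ is definite on its eigenspace.
\end{lemma}
\begin{proof}
Direct computation gives $x'=\nabla_pW$, $p'=\nabla_xW$ and
\[A(x,p)=\big(p-\nu x,\ \nu^2x-\nabla^2g(0)x-\nu p\big).\]
Let $v$ range over the eigenspace of $\nabla^2g(0)$ for an eigenvalue $h$. If $h<\nu^2$, the vectors $(v,\pm\sqrt{\nu^2-h}\,v)$ form the eigenspaces of $A$ for $-\nu\pm\sqrt{\nu^2-h}$. On them the form equals $\pm2\sqrt{\nu^2-h}\,\|v\|^2$. If $h\ge\nu^2$, the corresponding eigenvalues of $A$ have real part $-\nu$.
\end{proof}

\section{Convergence of trajectories}

We first obtain \eqref{old} under weaker assumptions than in \cite{L}. The method is the standard one of \cite{HJ,BBJ}.

\begin{theorem}\label{KL}
If $g$ is a KL function with locally Lipschitz gradient, every bounded solution of \eqref{DS} satisfies \eqref{old}. Moreover, $x'\to0$.
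\end{theorem}
\begin{proof}
Let $\varsigma=\|x'\|+\|\nabla g(x)\|$ and $\mathcal E=g(x)+\frac12\|x'\|^2+\beta\langle\nabla g(x),x'\rangle$. For small $\beta>0$, Young's inequality gives $\mathcal E'\le-c\varsigma^2$ almost everywhere. So $\varsigma\in L^2$, and $\varsigma\to0$ because it is Lipschitz. After adding a constant to $g$, we have $\mathcal E\downarrow0$ and $g(x)\to0$. If $\mathcal E$ reaches $0$, then $\varsigma=0$ afterwards, so assume $\mathcal E>0$.

The cluster set of $x$ is compact and $g$ vanishes on it. By \cite[Lemma 6]{BST}, the KL inequality holds near this set with a single $\varphi$. For large $s$ there are two possibilities. If $g(x)\ge\mathcal E/2$, concavity gives $\varphi'(\mathcal E/2)\varsigma\ge1$. Otherwise $\mathcal E\le C\varsigma^2$. In both cases
\[\big(\varphi(\mathcal E/2)+\sqrt{\mathcal E}\big)'\le-c\varsigma.\]
Hence $x',x''\in L^1(ds)$. Since $\dot x=tx'/\sqrt\lambda$ and $\ddot x=t^2x''/\lambda+x'/\sqrt\lambda$, we obtain \eqref{old}.
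\end{proof}

The next lemma is a length criterion for a descent system driven by a moving parameter. Let $D,\Omega,f$ be as in Lemma \ref{talweg}, let $V$ and $\Y$ be continuous definable maps on $D\times\Omega$, and consider
\begin{equation}\label{skew}
w'=V(w,y),\qquad y'=\Y(w,y).
\end{equation}
Write $\sigma=\|V\|$ and $\Y b=db(y)\Y(w,y)$. Let $\cF$ be a family of subsets of $\Omega$ that is stable under finite intersections and contains the complement of every thin set. We say that $\alpha=o(\beta)$ \emph{along} $\cF$ if, for each $\delta>0$, $\|\alpha\|\le\delta\beta$ on some member of $\cF$. The symbol $O$ is understood similarly. Given sections $w_1,w_2:\Omega\to D$, put $\Delta h=h(w_1(y),y)-h(w_2(y),y)$.

\begin{lemma}\label{core}
Assume the following.
\begin{itemize}
\item[(H1)] $\|\nabla_wf\|\le C_0\sigma$ and $\langle\nabla_wf,V\rangle\le-\sigma^2/C_0$.
\item[(H2)] There is a bounded definable $C^1$ map $b_0$, with $\Y b_0\ne0$ everywhere, such that for all bounded definable maps $b$ and all definable sections $w_1,w_2$,
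\[\Delta(\Y b)=o(\cR)\ \text{ along }\cF,\qquad \cR:=|\Delta f|+\sum_{j=1}^2\big(\sigma+\|\Y b_0\|\big)(w_j(y),y).\]
\end{itemize}
Then there is $F\in\cF$ such that every solution $(w,y):[s_1,\infty)\to D\times F$ of \eqref{skew} satisfies $\int_{s_1}^\infty\sigma\,ds<\infty$.
\end{lemma}
\begin{proof}
A solution that avoids a closed thin set stays in one component of its complement. We may therefore subdivide $\Omega$ finitely many times, independently of the solution, and argue on one open cell. On that cell, any given definable functions are $C^1$ and have constant signs.

Take $\Psi$ from Lemma \ref{talweg}. There are definable functions $v_1(y)<\dots<v_I(y)$ such that, off their graphs, $\Psi$ is $C^1$, the inequalities of Lemma \ref{talweg} hold, and $\Psi_v$ is monotone in $v$ on each band. Since $\Psi$ is bounded, $\Psi_v\le C/\min_i|v-v_i|$. By (H1),
\begin{equation}\label{nearcrit}
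\min_i|f(w,y)-v_i(y)|\le C\sigma(w,y).
\end{equation}
Put $m_i=(v_i+v_{i+1})/2$, $m_0=-\infty$, $m_I=+\infty$, and
\[D_i(y)=\{w\in D:m_{i-1}\le f\le m_i\}.\]
If $D_i(y)\ne\emptyset$, let $w^i(y)$ be a definable minimizer of $\sigma$ on it.

\emph{Step 1: variation of bounded functions of $y$.} Let $b$ be a bounded definable map whose components include $b_0$ and the maps given by Lemma \ref{param}(i) for $G=f-m_i$ on $\{f=m_i\}$. Put $\beta_i(y)=(\Y b)(w^i(y),y)\ne0$, and fix a small $\delta>0$. On some member of $\cF$,
\begin{equation}\label{beta}
\|(\Y b)(w,y)-\beta_i\|\le\delta\big(\sigma(w,y)+\|\beta_i\|\big)\qquad\text{for all }w\in D_i(y).
\end{equation}
To see this, choose a definable section $w_1$ of $D_i$ that violates \eqref{beta} wherever this is possible, and take $w_2=w^i$. By \eqref{nearcrit} and the choice of $w^i$,
\[\cR\le C\big(\sigma(w_1,y)+\|\beta_i\|+\|\Delta(\Y b)\|\big).\]
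So (H2) excludes a violation on some member of $\cF$.

Call $m_i$ a \emph{barrier} if $\sigma>C_0^2\|\Y b\|$ on all of $\{w\in D:f=m_i\}$. This is a definable condition on $y$, so we may assume that it does not depend on $y$. At a point of a barrier,
\begin{equation}\label{cross}
(f-m_i)'\le-\sigma^2/C_0+C_0\sigma\|\Y b\|<0.
\end{equation}
Hence a solution meets each barrier at most once. If $m_i$ is not a barrier, there is $w\in D_i\cap D_{i+1}$ with $\sigma\le C_0^2\|\Y b\|$. Applying \eqref{beta} twice at this point gives $\|\beta_i-\beta_{i+1}\|\le C\delta\|\beta_i\|$.

Consequently, each solution has an index $i$ such that, for $s$ beyond some $s_2$,
\begin{equation}\label{bprime}
\|b(y)'-\beta_i\|\le C_b\delta(\sigma+\|\beta_i\|),
\end{equation}
where $C_b$ does not depend on $\delta$. On our cell, a component of $\beta_i$ of largest modulus has fixed index and sign. Integrating that component of \eqref{bprime} and using the boundedness of $b$, we obtain, with a larger $C_b$,
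\begin{equation}\label{variation}
\int_{s_2}^{S}\big(\|\beta_i\|+\|b(y)'\|\big)\le C+C_b\delta\int_{s_2}^S\sigma\qquad(S\ge s_2).
\end{equation}

\emph{Step 2: a bounded Lyapunov function.} Fix $b$ as in Step 1, including also the map given by Lemma \ref{param}(ii) for $\Psi(f,y)$ off the sets $\{f=v_j\}$. There $\Psi_v\|\nabla_wf\|\ge1$, so along solutions
\begin{equation}\label{Psi}
\Psi(f,y)'\le\Psi_v\big(-\sigma^2/C_0+2C_0\sigma\|b(y)'\|\big).
\end{equation}
For each index $i$ put $h=\|\beta_i\|>0$ and
\[\Phi(v,y)=\int_{-\infty}^v\min\{\Psi_v,1/h\}.\]
This function is bounded. It is definable, because on finitely many intervals it equals $\Psi$ or $v/h$ up to a function of $y$. Write $\Phi=\Lambda(\Psi,y)$. Off finitely many graphs $v=\tilde v_j(y)$, which include those of the $v_j$, the function $\Lambda$ is $C^1$ and its first partial derivative lies in $[0,1]$.

Let $\tilde b$ consist of $b$ and, for every $i$, the following maps: the one from Lemma \ref{param}(ii) for $\Lambda$, those from Lemma \ref{param}(i) for $f-\tilde v_j$, and the functions $\Phi(\tilde v_j(y),y)$.

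Given a solution, take the index $i$ from \eqref{bprime} and set $\phi(s)=\Phi(f,y)$. Off the graphs,
\[\frac1{C_0\sigma+h}\le\Phi_v\le\frac1h.\]
For small $\delta$ and large $s$, \eqref{bprime} and \eqref{Psi} then give
\begin{equation}\label{phi}
\phi'\le\Phi_v\Big(-\frac{\sigma^2}{2C_0}+Ch^2\Big)+2\|\tilde b(y)'\|\le-c\sigma+C\big(h+\|\tilde b(y)'\|\big),
\end{equation}
where $c$ and $C$ depend only on $C_0$.

The same computation shows that $|\phi'|$ is bounded off the graphs on compact time intervals. Also $|\phi-\Phi(\tilde v_j,y)|\le|f-\tilde v_j|/h$. Therefore $\phi$ is locally Lipschitz. At almost every time at which $f=\tilde v_j$, we have $(f-\tilde v_j)'=0$ and $\phi'=\Phi(\tilde v_j,y)'$. As in \eqref{cross}, the first equality gives $\sigma\le C_0^2\|\tilde b(y)'\|$. The second gives $|\phi'|\le\|\tilde b(y)'\|$. So the final bound in \eqref{phi} holds almost everywhere.

Integrate it, and use \eqref{variation} for both $b$ and $\tilde b$ with $\delta$ small. The multiples of $\delta\int\sigma$ are absorbed, and the lemma follows because $\phi$ is bounded.
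\end{proof}

From now on, $z(s)\to0$ is a fixed solution of the system in Lemma \ref{structure}. For $\Sigma\subset\R\times\R^k$ put $\delta_\Sigma(s,\eta)=\min\{1,\dist(\eta,\Sigma_s)\}$. We write $\partial_i=\partial/\partial\eta_i$.

\begin{definition}
A \emph{$k$-chart} consists of a coordinate projection $\pi:\R^{2n}\to\R^k$ and a definable map $a:\R\times\R^k\to\R^{2n}$ with $\pi a(s,\eta)=\eta$. Writing
\[\eta(s)=\pi z(s),\qquad y(s)=(s,\eta(s)),\qquad u=z-a(y),\qquad r=\|u\|,\]
we require the following as $s\to\infty$.
\begin{itemize}
\item[(C1)] For each thin $\Sigma$, $r=o(\delta_\Sigma(y))$, and $\delta_\Sigma(y)\ge e^{-Cs}$ for some $C$.
\item[(C2)] The vectors $\partial_ia(y)$ are bounded.
\end{itemize}
The \emph{exponent} of the chart is $\mu=\limsup s^{-1}\log r\in[-\infty,0]$.
\end{definition}

The map $a=0$ is a $0$-chart. In any chart, $y$ eventually avoids the boundary of each definable set, so $\eta$ and $a(y)$ are non-oscillating. Define
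\[\tau_i=\lim\partial_ia(y),\qquad T=\operatorname{span}\{\tau_i\},\qquad Y=(1,\pi X(s,a)),\qquad J=X(s,a)-da\,Y.\]
The vectors $\pi\tau_i$ form the standard basis of $\R^k$, and
\begin{equation}\label{basic}
y'=Y(y)+(0,O(r)),\qquad u'=J(y)+O(r).
\end{equation}
By Lemma \ref{logder}, every definable $h$ satisfies
\begin{equation}\label{gradh}
|\partial_ih|\le C|h|/\delta_\Sigma
\end{equation}
for some thin $\Sigma$. Hence replacing $\eta(s)$ by a point whose distance from it is $o(\delta_\Sigma(y))$ for every thin $\Sigma$ changes each definable function only by a factor $1+o(1)$.

\begin{lemma}\label{chart}
Every chart has the following properties.
\begin{itemize}
\item[(i)] For each scale $\rho$, the ratios $\rho'/\rho$ and $Y\rho/\rho$ have the same finite limit, called the \emph{rate} of $\rho$.
\item[(ii)] If $r=O(\rho)$, then $J=O(\rho)$. If $r=o(\rho)$, then $J=o(\rho)$.
\item[(iii)] If $\mu=-\infty$, then $r=0$ for large $s$.
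\item[(iv)] $AT\subset T$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{basic} and \eqref{gradh}, $\rho'/\rho=Y\rho/\rho+o(1)$, which has a limit. It is finite because every scale lies between $e^{-Cs}$ and $e^{Cs}$. For functions of $s$ alone, this bound follows from polynomial boundedness. For functions of $(s,\eta_1,\dots,\eta_j)$ it follows inductively from \eqref{prep}, since $e^{-Cs}\le|\eta_j-\vartheta|\le1+|\vartheta|$ by (C1).

(ii) We have $(u/\rho)'=J/\rho+O(r/\rho)$, and each component of $J/\rho$ has a limit. An infinite limit makes $u/\rho$ unbounded. A nonzero limit prevents $u/\rho\to0$.

(iii) Here $r=o(\rho)$ for every scale, so (ii) gives $J=0$ for large $s$. Then $\|u'\|\le C\|u\|$, and $\mu=-\infty$ forces $u=0$.

(iv) By (ii), $J=o(\delta_\Sigma)$ for every thin $\Sigma$, so $\partial_iJ\to0$ by \eqref{gradh}. Next, $\partial_ia(y)$ is bounded and has derivative $Y\partial_ia+o(1)$, so $Y\partial_ia\to0$. Letting $s\to\infty$ in
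\[\partial_iJ=D_zX\,\partial_ia-Y\partial_ia-da\,(0,\pi D_zX\,\partial_ia)\]
gives $A\tau_i=\sum_j(\pi A\tau_i)_j\tau_j$.
\end{proof}

For a definable $Z\subset\R\times\R^{2n}$ put $d_Z(s)=\min\{1,\dist(z(s),Z_s)\}$.

\begin{lemma}\label{key}
If a chart has exponent $\mu>\mu_*$, then $s^{-1}\log r\to\mu$, and $d_Z/r$ has a limit in $[0,\infty]$ for every definable $Z$.
\end{lemma}
\begin{proof}
\emph{Step 1: linear algebra.} Let $T_1$ be the span of the eigenvectors of $A|_T$ with eigenvalue greater than $\mu_*$. By Lemma \ref{structure} it is an orthogonal sum of definite subspaces. So there is an orthogonal projection $P$ onto $T_1$ for the form $[\cdot,\cdot]$. This projection commutes with $A$ and vanishes on the other generalized eigenspaces of $A|_T$. Fix $\kappa$ so large that
\[L=A-\kappa P-\mu I\]
has only eigenvalues with negative real part on $T$. Using an orthogonal basis of $T_1$, write
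\[\kappa P\xi=\sum_{i,j}K_{ij}[\tau_j,\xi]\tau_i\]
with a symmetric matrix $K$.

The only possible eigenvalue of $L$ on the imaginary axis is $0$, and it is semisimple. The space $E=\ker L$ is definite, and $E\cap T=\{0\}$. Changing the signs of the form, of $W$ and of $K$ if necessary, we assume that $E$ is positive.

The range of $L$ is the orthogonal complement of $E$, and $L$ is hyperbolic on it. A large multiple of a quadratic Lyapunov form for this restriction therefore gives a quadratic form $Q$ with
\begin{equation}\label{lyap}
-[\xi,\xi]+dQ(\xi)\tilde L\xi\le-c\|\xi\|^2\qquad\text{for all $\tilde L$ close to $L$.}
\end{equation}
The same holds for $L\oplus0$ on $\R^{2n}\times\R$, with the form $[w,w]+w_0^2$.

\emph{Step 2: an auxiliary base curve.} Let $\omega$ be the closed form $d\log\rho$ for a scale $\rho$, or the form $\mu\,ds$. Write $\omega_i=\omega(\partial_i)$. For independent variables $(u,y)$ define
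\[\psi_i=[\partial_ia,u]+\tfrac12\omega_i[u,u],\qquad \Y=Y+(0,K\psi),\]
\[U=W(s,a+u)-[Ya,u]-\tfrac12\omega(Y)[u,u]-\tfrac12\langle\psi,K\psi\rangle .\]
These are chosen so that
\begin{equation}\label{gradU}
\grad_uU=X(s,a+u)-\Y a-\omega(\Y)u .
\end{equation}
Let $\tilde y=(s,\tilde\eta)$ solve
\[\tilde y'=\Y(\tilde u,\tilde y),\qquad \tilde u=z-a(\tilde y),\]
with $\tilde y=y$ at a sufficiently late initial time. Put $\zeta=\eta-\tilde\eta=\pi\tilde u$.

Take $\delta=\e\delta_\Sigma(y)$, with $\e$ small and $\Sigma$ so large that the data are smooth off $\Sigma$ and \eqref{gradh} holds for $\rho$ and the $\partial_ia$. As long as $\|\zeta\|\le\delta$, we have
\[\tilde u\approx u+\sum_i\zeta_i\tau_i,\qquad \zeta'=\pi\big(X(s,z)-X(s,a(\tilde y))\big)-K\psi\approx\pi(A-\kappa P)\tilde u.\]
The errors are bounded by $r+\|\zeta\|$ times a factor that is arbitrarily small when $\e$ is small and $s$ is large. By the choice of $\kappa$, there are a Euclidean norm $|\cdot|$ and $\mu_1<\mu$ with
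\[|\zeta|'\le\mu_1|\zeta|+Cr\quad\text{a.e.}\]

Every scale $\bar\rho$ with $r=O(\bar\rho)$ has rate at least $\mu$. Hence $(|\zeta|/\bar\rho)'\le-c|\zeta|/\bar\rho+Cr/\bar\rho$ for large $s$. Taking $\bar\rho=\delta$ and using $r=o(\delta)$, we see that $\|\zeta\|<\delta$ persists, so $\tilde y$ is global. For all scales $\bar\rho$ we then obtain
\begin{equation}\label{transfer}
r=O(\bar\rho)\Rightarrow\tilde u=O(\bar\rho),\qquad r=o(\bar\rho)\Rightarrow\tilde u=o(\bar\rho).
\end{equation}
In particular $\tilde u=o(\delta_\Sigma)$ for every thin $\Sigma$, so scales may be evaluated at $\tilde y$ or at $y$. We also have $\limsup s^{-1}\log\|\tilde u\|=\mu$. If $\Pi$ denotes the projection onto $\ker\pi$ along $T$, then
\begin{equation}\label{tildeu}
u=\Pi\tilde u+o(\|\tilde u\|),\qquad \tilde u'=(L+\mu I)\tilde u+J(\tilde y)+o(\|\tilde u\|).
\end{equation}

\emph{Step 3: rescaling.} We substitute $u=Rw$ in $\psi$, $\Y$ and $U$, in one of two ways.

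In \emph{setting A}, $R=\rho(y)$ and $\omega=d\log\rho$. We put $\hat y=y$, $\hat w=w$, $\hat\Y=\Y$, $\chi=0$ and $\hat U=R^{-2}U$. The set $D$ is a closed ball.

In \emph{setting B}, $R>0$ is an independent variable. Here $\omega=\mu\,ds$ or $\omega=d\log\rho_0+N\,d\log\rho_1$, where $N$ is a parameter. We put $\hat y=(N,y,R)$, $\hat w=(w,w_0)$, and
\[q=[w,w]+w_0^2,\qquad\chi=\e_2(q-1),\qquad\hat U=R^{-2}U-\tfrac{\e_2}4(q-1)^2.\]
The field $\hat\Y$ is given by $N'=0$, $y'=\Y$, $R'=(\omega(\Y)+\chi)R$. Fix a closed conical neighborhood $\mathcal C$ of $E\times\R$ on which $q\ge c\|\hat w\|^2$ and which meets $T\times\{0\}$ only at $0$. Let $D=\{\|\hat w\|\le C_D,\ \frac12\le q\le2\}$, where $C_D$ bounds the norm on $\mathcal C\cap\{q\le2\}$.

In both settings let $V=\grad_{\hat w}\hat U$ and $f=-\hat U+Q(V)$. By \eqref{gradU}, the curve $\hat w=\tilde u/R$ solves $\hat w'=V$ in setting A. In setting B the same holds for $\hat w=(\tilde u,u_0)/R$, whenever $u_0'=\omega(\Y)u_0$.

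Given a constant $C_1$, let $\Omega$ be the open set on which $a$, $Y$ and the scales defining $\omega$ are $C^3$, and
\[s>1/\e_1,\qquad \|a\|,\ R,\ \|\partial_ia-\tau_i\|,\ |\omega(Y)-\mu|,\ R|\omega_i|<\e_1,\qquad\|J\|<C_1R.\]
Choose first $\e_2$ and then $\e_1$ small. On $D\times\Omega$, the field $V$ is then bounded and $D_{\hat w}V$ is close to $L$, respectively $L\oplus0$. So \eqref{lyap} gives (H1).

For a thin set $\Sigma$ and $0<\e<1$, call $\hat y\in\Omega\setminus\Sigma$ \emph{$(\Sigma,\e)$-regular} if it stays outside $\Sigma$ when any one $\eta_i$ is changed by at most $R/\e$. In setting B we also require that it stays outside $\Sigma$ when $R$ varies in $[\e R,R/\e]$. Let $\cF$ consist of the subsets of $\Omega$ that contain all $(\Sigma,\e)$-regular points for some $(\Sigma,\e)$.

Let $\mathcal D$ be one of the fields $R\partial_i$ or, in setting B, $R\partial_R$. Along $\cF$,
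\begin{equation}\label{regular}
\mathcal Dh=O(|h|)\ \text{ for definable }h,\qquad\mathcal Db=o(1)\ \text{ for bounded definable }b.
\end{equation}
Lemma \ref{logder} gives all of this except $R\partial_Rb=o(1)$. For that, choose $\Sigma$ so that each component of $R\partial_Rb$ is monotone and of constant sign on $[\e R,R/\e]$. Integration then gives $\|R\partial_Rb\|\le C/\log(1/\e)$.

We verify (H2) with $b_0=(1/s,(\partial_ia)_i,(R\omega_i)_i)$. Fix two definable sections. Since $V$ is bounded, $\Delta\hat U=O(\cR)$. The chain rule and \eqref{regular} give
\begin{equation}\label{DU}
\Delta(\mathcal D\hat U)=\mathcal D(\Delta\hat U)+O(\cR)=O(\cR),
\end{equation}
where $\mathcal D\hat U$ is taken at fixed $\hat w$. In setting B,
\[R\partial_R\hat U=[V,\hat w]-2\hat U+\tfrac{\e_2}2(q^2-1).\]
As $q\ge\frac12$, \eqref{DU} yields $\Delta\chi=O(\cR)$.

Next, differentiate $U$ in $\eta_i$ while holding $a+u$ fixed. The term $W$ does not contribute. Since $K$ is symmetric and $\omega$ is closed, the result is
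\[-\sum_j(\partial_iY_j)\psi_j-[\Y\partial_ia,u]-\tfrac12(\Y\omega_i)[u,u]+[\Y a,\partial_ia]+\omega(\Y)[u,\partial_ia].\]
To obtain $\partial_iU$ at fixed $u$, add $[\grad_uU,\partial_ia]=R[V_w+\chi w,\partial_ia]$, where $V_w$ is the $w$-component of $V$. Substituting $[u,\partial_ia]=\psi_i-\frac12\omega_i[u,u]$, we find
\begin{equation}\label{force}
R\partial_i\hat U=\frac{\Theta_i+\chi\psi_i}{R}+[V_w,\partial_ia]-[\Y\partial_ia,w]-\tfrac12\hat\Y(R\omega_i)[w,w],
\end{equation}
where
\[\Theta_i=-\sum_j(\partial_iY_j)\psi_j+[\Y a,\partial_ia]+\omega(\Y)\psi_i.\]
The last three terms of \eqref{force} are $O(\cR)$ on each section. By \eqref{DU}, $\Delta(\Theta+\chi\psi)=O(R\cR)$.

Now $\Theta$ depends on $\hat w$ only through $\psi$, and $\|\psi\|\le CR$. On this ball, $D_\psi\Theta$ is close to the transpose of the matrix of $-L|_T$ in the basis $(\tau_i)$, which is invertible. Since $\chi$ is small and $\Delta\chi=O(\cR)$, we conclude that $\Delta\psi=O(R\cR)$. Thus $\Delta\hat\Y$ is a combination of the fields $\mathcal D$ with coefficients $O(\cR)$, and \eqref{regular} gives (H2).

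By Lemma \ref{core}, there is a pair $(\Sigma,\e)$ with the following property:
\begin{equation}\label{criterion}
\text{if eventually $\hat w\in D$ and $\hat y$ is $(\Sigma,\e)$-regular, then $\hat w$ converges.}
\end{equation}

\emph{Step 4: some scale $\rho$ satisfies $0<\limsup r/\rho<\infty$.} Then $\rho$ has rate $\mu$, and $\rho=o(\delta_\Sigma)$ for every thin $\Sigma$. Use setting A. By Lemma \ref{chart}(ii) and \eqref{transfer}, $J/\rho$ and $\tilde u/\rho$ are bounded, and we choose $C_1$ and $D$ accordingly. By \eqref{criterion} and \eqref{tildeu}, $u/\rho$ has a limit $\theta$, which is nonzero. Hence $r\sim\|\theta\|\rho$ and $z=a(y)+\rho(y)\theta+o(r)$. The function $\dist(a+\rho\theta,Z_s)/\rho$ is definable in $y$ and so has a limit. This proves the lemma in this case.

\emph{Step 5: no scale has this property.} Let $\cL$ be the set of scales with $\limsup r/\rho=\infty$. For every other scale, $r=o(\rho)$. The members of $\cL$ have rate at most $\mu$ and are $o$ of every scale outside $\cL$. By Lemma \ref{chart}(ii), $\|J\|$ is eventually zero or belongs to $\cL$. We claim that
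\begin{equation}\label{gap}
u/r\text{ has a limit }\theta,\qquad r/\rho\to\infty\ \text{ for all }\rho\in\cL,\qquad s^{-1}\log r\to\mu .
\end{equation}
This suffices. Indeed, $r$ is then eventually above or below each scale, so $(\eta,r)$ is non-oscillating by cell decomposition. Since $z=a(y)+r\theta+o(r)$, we conclude as in Step 4.

Use setting B with $C_1=1$. If no member of $\cL$ has rate $\mu$ (case I), take $\omega=\mu\,ds$. Otherwise (case II), take $\omega=d\log\rho_0+N\,d\log\rho_1$, with $\rho_0,\rho_1$ from Lemma \ref{scales}(ii). The pair $(\Sigma,\e)$ in \eqref{criterion} is thereby fixed \emph{before} the value of $N$ is chosen. By cell decomposition, $\Sigma$ is contained in the union of a cylinder over a thin set $\Sigma'$ of pairs $(N,y)$ and finitely many graphs $R=\varrho_j(N,y)>0$. The fiber $\Sigma'_N$ is thin for all but finitely many $N$, and we use only such $N$.

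Given a small $\e_3>0$, we construct a nonvanishing curve $\hat u=(\tilde u,u_0)$ with $u_0'=\omega(\Y)u_0$ such that, for large $s$:
\begin{itemize}
\item[(1)] $\hat u\in\mathcal C$ and $\|\hat u'-\omega(\Y)\hat u\|\le C\e_3\|\hat u\|$, where $C$ depends only on $L$;
\item[(2)] $\hat u=o(\rho)$ for every scale $\rho\notin\cL$;
\item[(3)] $\|J\|$ and those $\varrho_j(N,\cdot)$ that belong to $\cL$ are at most $\e_3\|\hat u\|$.
\end{itemize}

In case I take $u_0=0$. Choose $\mu_2<\mu$ with $J=o(e^{\mu_2s})$. By \eqref{tildeu}, Lemma \ref{perron} applies to $(\tilde u,e^{\mu_2s})$. It gives $s^{-1}\log\|\tilde u\|\to\mu$ and $\dist(\tilde u,E)=o(\|\tilde u\|)$. Together with \eqref{transfer}, this proves (1)--(3).

In case II fix any $\rho_*\in\cL$ of rate $\mu$. By both parts of Lemma \ref{scales}, we can choose a rational $N$, and then a constant $M$, so that $\rho_-=M\rho_0\rho_1^N$ belongs to $\cL$ and $\e_3\rho_-$ eventually exceeds $\rho_*$ and all the scales in (3). The rate of $\rho_-$ is $\mu$. Take $u_0=\rho_-(\tilde y)$. Then (2) and (3) hold, and $\omega(\Y)\to\mu$. With $J_\infty=\lim J/\rho_-$, we have $\|J_\infty\|\le\e_3$ and
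\[\hat u'=\mu\hat u+(L\tilde u+u_0J_\infty,0)+o(\|\hat u\|).\]
The exponent of $\hat u$ is $\mu$. By Lemma \ref{perron}, $\hat u$ is within $o(\|\hat u\|)$ of the space $\{(\xi,\xi_0):L\xi+\xi_0J_\infty\in E\}$. As $L$ is invertible on its range, $\dist(\tilde u,E)\le C\e_3\|\hat u\|$ for large $s$. This proves (1).

In either case, solve $R'=(\omega(\Y)+\chi)R$ with $\hat w=\hat u/R$, starting from $q=1$ at a late time. By (1),
\[q'=2q\big(O(\e_3)-\e_2(q-1)\big).\]
If $\e_3$ is small compared with $\e_2$, then $q$ stays in $[\frac12,2]$. Thus $\hat w\in D$ and $R\asymp\|\hat u\|$, with constants independent of $\e_3$.

By (2), $R=o(\delta_{\Sigma''})$ for every thin $\Sigma''\subset\R^{1+k}$. So changing $\tilde\eta$ by at most $R/\e$ keeps it off $\Sigma'_N$ and changes each $\varrho_j$ by a factor $1+o(1)$. By (2) and (3), each $\varrho_j/R$ either tends to infinity or is eventually at most $C\e_3$. For $\e_3$ small enough, $(N,\tilde y,R)$ therefore lies in $\Omega$ and is $(\Sigma,\e)$-regular for large $s$.

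By \eqref{criterion}, $\hat w$ converges to a nonzero point of $\mathcal C$. The last coordinate of this point is zero. In case II, this is because $r=O(R)$ and $\limsup r/\rho_-=\infty$. By the choice of $\mathcal C$, its $w$-component is not in $T$. Now \eqref{tildeu} shows that $u/R$ has a nonzero limit. In case I this gives \eqref{gap} directly. In case II it gives $r/\rho_*\to\infty$, and \eqref{gap} follows because $\rho_*\in\cL$ of rate $\mu$ was arbitrary.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $g$ be a KL function with locally Lipschitz gradient, and let $x$ be a bounded solution of \eqref{DS}.
\begin{itemize}
\item[(a)] We have $\dot x,\ t^{-1}\ddot x\in L^1([t_0,\infty),\R^n)$, and $x(t)\to\bar x\in\crit(g)$.
\end{itemize}
Assume in addition that, near $\bar x$, the function $g$ is $C^2$ and definable in a polynomially bounded o-minimal structure.
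\begin{itemize}
\item[(b)] There is a non-oscillating curve $(\tilde x(t),\tilde v(t))$ such that
\[\|x(t)-\tilde x(t)\|+\|\dot x(t)-\tilde v(t)\|=O(e^{-\alpha t^2})\qquad\text{for every }\alpha<\frac{\gamma}{4\lambda}.\]
\item[(c)] If $4\lambda\nabla^2g(\bar x)\prec\gamma^2I$, then $(x(t),\dot x(t))$ is non-oscillating.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Theorem \ref{KL}. After moving $\bar x$ to $0$, that theorem also gives $z\to0$.

The variables $(t,x,\dot x)$ and $(s,z)$ are related by a semialgebraic bijection, linear for each fixed time and with polynomially bounded coefficients. Moreover, $\nu s=\gamma t^2/(4\lambda)$. It therefore suffices to find a chart of exponent at most $\mu_*$. The curve $a(y)$ then gives (b), and Lemma \ref{chart}(iii) gives (c).

Let $k$ be the largest integer for which a $k$-chart exists. Suppose that all $k$-charts have exponent greater than $\mu_*$, so that Lemma \ref{key} applies to each of them. Call a definable set $Z$ \emph{close} if $d_Z=o(r)$ for every $k$-chart. The whole space is close. By Lemma \ref{key}, if $Z$ is not close, then for some $k$-chart
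\begin{equation}\label{far}
d_Z\ge cr\ge e^{-Cs}\qquad\text{for large }s.
\end{equation}
It follows that if a finite union is close, then so is one of its members.

Choose a close set $Z$ whose fibers have the least possible dimension $l$ for large $s$. Split the smooth part of the fibers according to a coordinate projection onto $\R^l$ with largest Jacobian on the tangent space, and apply cell decomposition. This writes $Z$ as the union of a set with fibers of smaller dimension and finitely many graphs. By minimality, one of the graphs is close. We may thus assume that
\[Z_s=\{a_1(s,\eta):\eta\in O_s\},\qquad \pi_1a_1(s,\eta)=\eta,\]
where $O\subset\R^{1+l}$ is open and $a_1$ is $C^1$ on $O$ with bounded $\partial_\eta a_1$. We show that $(\pi_1,a_1)$, extended definably off $O$, is an $l$-chart.

Let $\Sigma\supset\partial O$ be closed and thin, and put $Z'_s=\overline{Z_s}\cap\pi_1^{-1}(\Sigma_s)$. These fibers have dimension less than $l$ for large $s$, so $Z'$ is not close. By \eqref{far},
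\[d_Z=o(d_{Z'}),\qquad d_{Z'}\ge e^{-Cs}.\]
A point of $\overline{Z_s}$ nearest to $z(s)$ is therefore not in $Z_s'$. It has the form $a_1(s,\eta_1)$ with $\eta_1\in O_s\setminus\Sigma_s$. The open ball about $\eta_1$ of radius $\dist(\eta_1,\Sigma_s)$ lies in $O_s$, and $a_1(s,\cdot)$ is uniformly Lipschitz on it. Hence
\[d_{Z'}\le d_Z+C\delta_\Sigma(s,\eta_1).\]
Since $\|\pi_1z-\eta_1\|\le d_Z$, we obtain
\[\delta_\Sigma(s,\pi_1z)\ge c\,d_{Z'},\qquad\|z-a_1(s,\pi_1z)\|\le Cd_Z.\]
So (C1) and (C2) hold, and the maximality of $k$ gives $l\le k$.

If $l=k$, the error $r_1>0$ of this chart satisfies $r_1\le Cd_Z=o(r_1)$, which is absurd. If $l<k$, take any $k$-chart $(\pi,a)$. For large $s$, the sets $\pi Z_s$ are the fibers of a thin set $\Sigma$. Then $r=o(\delta_\Sigma(y))$ and $\delta_\Sigma(y)\le d_Z$, which contradicts the closeness of $Z$.
\end{proof}

\begin{corollary}\label{tangent}
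Under the assumptions of Theorem \ref{main}(b), suppose that
\[\limsup_{t\to\infty}t^{-2}\log\|x(t)-\bar x\|>-\frac\gamma{4\lambda},\]
or that $x$ is nonconstant and $4\lambda\nabla^2g(\bar x)\prec\gamma^2I$. Then, on some interval $[t_1,\infty)$, the curves
\[\frac{x-\bar x}{\|x-\bar x\|}\qquad\text{and}\qquad-\frac{\dot x}{\|\dot x\|}\]
are defined and have finite length. They converge to the same unit eigenvector $\theta$ of $\nabla^2g(\bar x)$.
\end{corollary}
\begin{proof}
Take $\bar x=0$. By uniqueness, neither $(x,x')$ nor $(x',x'')$ vanishes. By \eqref{HB} and its derivative, Lemma \ref{perron} applies to both pairs with the matrix $(\xi,v)\mapsto(v,-\nabla^2g(0)\xi-2\nu v)$, which is similar to $A$.

Let $\mu_0,\mu_1\le0$ be the two exponents. By assumption $\mu_0>\mu_*$, and $x=-\int_s^\infty x'$ gives $\mu_0\le\mu_1$. So both are semisimple real eigenvalues, and
\begin{equation}\label{eig}
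x'=\mu_0x+o(\|x\|),\qquad x''=\mu_1x'+o(\|x'\|).
\end{equation}
Moreover, $x/\|x\|$ approaches an eigenspace of $\nabla^2g(0)$.

By Theorem \ref{main} and \eqref{HB}, $(x,x',x'')$ differs from a non-oscillating curve by $O(e^{-cs}\min\{\|x\|,\|x'\|\})$. The derivatives of $x/\|x\|$ and $x'/\|x'\|$ are $F(x,x')$ and $F(x',x'')$. Here $F$ is semialgebraic, homogeneous of degree $0$, and smooth where its first argument is nonzero. By \eqref{eig}, each component of these derivatives is the sum of an integrable function and a function of eventually constant sign. Its primitive is bounded, so it is integrable. The limits of the two curves agree because $x=-\int_s^\infty x'$.
\end{proof}

\begin{remark}
The constants in Theorem \ref{main} and Corollary \ref{tangent} are sharp. Let $g=\frac h2\|x\|^2$ with $4\lambda h>\gamma^2$. Then $\xi=s^{1/4}e^{\nu s}x$ solves
\[\xi''+\big(h-\tfrac14\Gamma^2-\tfrac12\Gamma'\big)\xi=0.\]
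The coefficient is eventually monotone and has a positive limit. Hence the energy of a nonzero solution has a positive finite limit.

For $n=1$, $x$ takes both signs, with modulus at least $ct^{-1/2}e^{-\gamma t^2/(4\lambda)}$, at arbitrarily late times. So it oscillates, and (b) fails for every $\alpha>\gamma/(4\lambda)$. For $n=2$ and $\det(\xi,\xi')\ne0$, this determinant is constant and $\xi$ is bounded, so $x/\|x\|$ rotates forever.
\end{remark}

\begin{remark}
The proofs use only that $\Gamma$ is definable and tends to a limit $2\nu\in(0,\infty)$. In the variable $s$, the conclusions therefore also hold for the systems of \cite{BBJ,BCL}, and for the polynomial and exponential damping models of \cite{KaL}. The error in (b) is then $O(e^{-\alpha s})$ for every $\alpha<\nu$.
\end{remark}

\section{Convergence rates}

The rates in \cite[Theorem 5.1]{L} are upper bounds. Non-oscillation gives exact asymptotics, for the velocity as well as the position. For analytic $g$ and constant damping, the asymptotics of the position are due to Choi and Hung \cite{CH}. The exponent $\ell$ below is the analogue of the characteristic exponent of \cite{KMP}.

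\begin{theorem}
Under the assumptions of Theorem \ref{main}(b), let $x$ be nonconstant. Exactly one of the following holds.
\begin{itemize}
\item[(a)] For an eigenvalue $h$ of $\nabla^2g(\bar x)$ and one choice of sign,
\[\lim_{t\to\infty}\frac{\log(\|x-\bar x\|+\|\dot x\|)}{t^2}=\frac{-\gamma\pm\operatorname{Re}\sqrt{\gamma^2-4\lambda h}}{4\lambda}<0 .\]
\item[(b)] There are $\ell>2$, $c_0>0$ and a unit vector $\theta\in\ker\nabla^2g(\bar x)$ such that, with
\[\rho(t)=\Big(\frac{\ell(\ell-2)c_0}{2\gamma}\,t^2\Big)^{-1/(\ell-2)},\]
we have
\[\frac{x(t)-\bar x}{\rho(t)}\to\theta,\qquad\frac{\dot x(t)}{\dot\rho(t)}\to\theta,\qquad\frac{g(x(t))-g(\bar x)}{\rho(t)^\ell}\to c_0 .\]
\end{itemize}
\end{theorem}
\begin{proof}
Take $\bar x=0$ and $g(0)=0$. Let $\mu_0\le\mu_1\le0$ be the exponents of $(x,x')$ and $(x',x'')$ given by Lemma \ref{perron}. If $\mu_0<0$, the eigenvalues computed in Lemma \ref{structure} give (a).

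Suppose that $\mu_0=\mu_1=0$, and put $r=\|x\|$. By \eqref{eig}, \eqref{HB} and Corollary \ref{tangent},
\begin{equation}\label{slow}
r'\sim-\|x'\|\sim-\frac{\|\nabla g(x)\|}{2\nu}=o(r),\qquad g(x)'\sim\|\nabla g(x)\|\,r' .
\end{equation}
So $r$, $\|\nabla g(x)\|$ and $g(x)$ are positive and of the form $e^{o(s)}$. By Theorem \ref{main}(b), they are asymptotically equal to their values along $\tilde x$. Every definable monomial in these three quantities therefore has a limit in $[0,\infty]$.

In particular $r\|\nabla g\|/g$ has a limit $\ell$, and \eqref{slow} gives $\log g/\log r\to\ell$. The \L ojasiewicz inequality $\|\nabla g\|\ge cg^{\vartheta}$, $\vartheta<1$, together with \eqref{slow}, gives $r\le Cg^{1-\vartheta}$. Also $g=O(r^2)$. Hence $2\le\ell<\infty$.

For small $\varrho>0$ consider the set
\[I_\varrho=\{g(\xi):\ \|\xi\|=\varrho,\ g(\xi)>0,\ \varrho\|\nabla g(\xi)\|\le(\ell+1)g(\xi)\}.\]
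Lemma \ref{talweg}, applied to $g(\varrho w)$ on the unit sphere, shows that $\int_{I_\varrho}dv/v\le C$. So $I_\varrho$ is a finite union of points and intervals whose endpoints have bounded ratio. The points and endpoints are definable functions of $\varrho$, so each is $\asymp$ a definable power of $\varrho$.

For large $s$ we have $g(x)\in I_r$. Since $\log g/\log r\to\ell$, the power $r^\ell$ is definable and $g(x)\asymp r^\ell$. Thus $g(x)/r^\ell$ has a limit $c_0\in(0,\infty)$. Now \eqref{slow} becomes
\[r'\sim-\frac{\ell c_0}{2\nu}r^{\ell-1}=o(r).\]
Therefore $\ell>2$ and $r^{2-\ell}\sim\ell(\ell-2)c_0s/(2\nu)$. As $s/(2\nu)=t^2/(2\gamma)$, we get $r\sim\rho$ and $\dot r\sim\dot\rho$. Corollary \ref{tangent} supplies the direction $\theta$, and $\nabla g(x)=o(r)$ shows that $\nabla^2g(0)\theta=0$.
\end{proof}

\end{document}
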